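# A Linear Lower Bound for the Limit of Simulated Annealing in Job Shops with Recirculation

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a symmetric neighbourhood, the limiting distribution of simulated annealing concentrates on the optimal solutions as the final temperature goes to zero. The usual job shop neighbourhood, which reverses an arc on a longest path, is not symmetric, and it is known that the limit can then be suboptimal.

We determine the order of the possible loss. For every odd $m\ge5$ we construct a job shop of polynomial size with $m$ jobs and $m$ machines whose low temperature limit is a single solution with makespan at least $(m-1)/2-\varepsilon$ times the optimum. No solution is worse than $m$ times the optimum. From any start, the bad solution has limiting probability close to 1 under every feedback schedule that converges to a sufficiently small positive temperature. The limit is 1 under sufficiently slow monotone cooling to zero.

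One job of the construction visits machines repeatedly, and arcs on all longest paths must be eligible for reversal. If each job visits each machine exactly once, we obtain only the factor $4/3-\varepsilon$.

KEYWORDS: SIMULATED ANNEALING, JOB SHOP SCHEDULING, NON-REVERSIBLE MARKOV CHAINS, WORST CASE RATIO

## 1 Introduction

Simulated annealing searches for the minimum $c^*$ of a cost function $c$ on a finite set $S$ by a random walk. In state $x$ it draws a candidate $y$ from a neighbourhood $N(x)$ with probability $G(x,y)$. At temperature $t>0$ the Metropolis rule gives the transition probabilities

$$q_t(x,y)=G(x,y)\exp\big(-(c(y)-c(x))^+/t\big),\qquad y\ne x. \tag{1}$$

If $G$ is irreducible and symmetric, or at least weakly reversible, the stationary distribution $\pi_t$ concentrates on the optimal solutions as $t\to0$, and slow cooling leads to an optimum, see [6].

Kolonko and Tran [8] let the temperature react to the search. They show that if it converges stochastically to some $\vartheta_0>0$, the distribution of the solution tends to $\pi_{\vartheta_0}$. Under the symmetry assumption this limit is nearly optimal for small $\vartheta_0$. Their application is the job shop with the neighbourhood of van Laarhoven, Aarts and Lenstra [9], where the assumption fails: a reversed arc need no longer lie on a longest path, so a move may have no inverse.

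Convergence to the optimum was nevertheless asserted in [9]. Kolonko [7] refuted this with a small instance that has a suboptimal limit. A single instance leaves room for an approximate version of the claim, with a limit within a constant factor of the optimum. This might be expected, because the neighbourhood only omits swaps that cannot reduce the makespan, and an optimum can be reached from every solution [9].

We show that there is no such guarantee. On $m$ machines the limit can exceed the optimum by a factor close to $(m-1)/2$, while every solution is within the factor $m$. We know of no earlier lower bound for the limit that grows with the instance. Results such as [2] and [11] restrict what annealing achieves in limited time. Here time is unlimited, and nearly optimal solutions are easy to write down. Our instances contain one job that returns to the same machines many times (recirculation), and they use ties between longest paths.

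Section 2 fixes the model. Section 3 gives a criterion for concentration of $\pi_t$ and applies it to a flow shop with two jobs. Section 4 contains the main construction. Section 5 draws the consequences for feedback and cooling schedules, and Section 6 is a summary. The proofs are in the appendix.

## 2 Simulated Annealing for the Job Shop

**Definition**

(i) A *job* is a chain of operations. Each operation has a positive integer processing time and belongs to one of $m$ machines. Successive operations of a job use different machines. A job may skip a machine or return to it.

(ii) A *solution* $x\in S$ orders the operations on each machine. The graph with arcs between successive operations of a job and of a machine must be acyclic. The *makespan* $c(x)$ is the largest total processing time of a path in this graph.

(iii) $N(x)$ consists of the solutions obtained by reversing one machine arc that lies on some longest path. A *generating matrix* is a stochastic matrix $G$ such that, for $y\neq x$, we have $G(x,y)>0$ exactly if $y\in N(x)$. Its smallest positive entry is denoted by $\gamma$.

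(iv) An *annealing process* is a sequence $(X_n,T_n)$ of solutions and positive temperatures such that, given the history up to time $n$, $X_{n+1}$ has the distribution $q_{T_n}(X_n,\cdot)$.

The temperature in (iv) may depend on the whole history, so the feedback schedules of [8] are included. The standard choice for $G(x,\cdot)$ is the uniform distribution on $N(x)$.

A makespan is at most the sum of all processing times, and each machine carries a load of at most $c^*$. Hence

$$c(x)\le m\,c^*\qquad\text{for all }x\in S. \tag{2}$$

A *walk* is a sequence of solutions $x_0,\dots,x_h$ with $x_{i+1}\in N(x_i)$. Its *climb* is $\sum_i(c(x_{i+1})-c(x_i))^+$.

## 3 Concentration of the Stationary Distribution

Without reversibility, $\pi_t$ need not be a Gibbs distribution. We estimate it by means of a score that measures progress towards a given solution $z$. The method is standard in the theory of chains with rare transitions [5]. It combines the balance of flows across a cut, as in [3], with the use of intermediate stable states, as in [4].

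**Theorem 1**

Let the *score* $\Phi$ map $S$ to a totally ordered set, take at most $R$ values and have a unique maximizer $z$. Let $b:S\to[0,\infty)$, $\sigma\ge0$ and $H\in\mathbb N$ be such that

(i) if $y\in N(x)$ and $\Phi(y)<\Phi(x)$, then $(c(y)-c(x))^+\ge b(x)$, and

(ii) from every $x\ne z$, some walk with at most $H$ moves and climb at most $b(x)+\sigma$ leads to a solution with a larger score.

Then $q_t$ has a unique stationary distribution for each $t>0$, and for all $x\in S$

$$\pi_t(x)\le\big(|S|\gamma^{-H}\big)^R\exp\Big(\frac{R\sigma+b(x)-b(z)}t\Big). \tag{3}$$

As a first example, let jobs A and B both pass through machines 1, 2, 3, with processing times $(2k-2,\,2,\,k)$ and $(1,\,2k,\,3)$, where $k\ge2$. A solution names the job that comes first on each machine. Every solution has a unique longest path.

| solution | makespan | machines with a reversible arc |
|---|---|---|
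| BBB | $3k+4$ | 3 |
| BBA | $3k+6$ | 2, 3 |
| BAA | $4k+4$ | 1, 2 |
| AAA | $4k+3$ | 2 |
| ABB | $5k+2$ | 1, 3 |
| AAB | $5k+3$ | 2, 3 |
| ABA, BAB | $5k+4$ | 1, 2, 3 |

The walk ABB, BBB, BBA, BAA, AAA has climb $k$. The other three solutions reach $z=\text{AAA}$ with climb 0, and leaving $z$ costs $k+1$. Let $\Phi$ be the indicator of $z$, with $\sigma=0$, $b(z)=k+1$ and $b=k$ elsewhere. Theorem 1 gives $\pi_t(z)\to1$ as $t\to0$, although $c(z)/c^*=(4k+3)/(3k+4)$ approaches $4/3$ for large $k$.

In this example the barrier around $z$ exceeds $c(z)-c^*$. In the next section $z$ lies many barrier heights above the optimum and is reached in stages.

## 4 A Job Shop with a Bad Limit

**Theorem 2**

Let $r\ge2$ be an integer and $0<\varepsilon\le1$. There is a job shop with $2r+1$ jobs and $2r+1$ machines that has a solution $z$ with the following properties.

(a) $c(z)\ge(r-\varepsilon)\,c^*$.

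(b) For every generating matrix and every $t>0$ the stationary distribution is unique, and

$$\pi_t(z)\ge1-B\exp(-1/t).$$

The constant $B$ depends only on $r$ and $\gamma$. For the uniform generating matrix, $\log B$ is bounded by a polynomial in $r$.

One job recirculates and has $O(r^3)$ operations, and all other jobs have one operation. The processing times are $O(r^{12}/\varepsilon)$.

Together with (2), this places the worst case ratio of the low temperature limit on at most $m$ machines between $\lfloor(m-1)/2\rfloor$ and $m$.

To describe the instance, put

$$M=20r(r+1),\qquad D=10M,\qquad \lambda=rD,$$
$$L=(r(M+1)+1)D-1,\qquad W=\lceil3r^2L^2/\varepsilon\rceil .$$

The $2r$ single operations are called *rods*, and each has a machine of its own. They form $r$ pairs. Pair $j$ consists of the *anchor* $a_j$ with processing time $W+\lambda-1$ and the *cover* $u_j$ with processing time $W+\lambda+2$.

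The remaining job, the *track*, consists of unit cells $1,\dots,L$. Certain cells are *marks* of a rod. Each mark is a unit operation on the machine of that rod. Each maximal run of unmarked cells is one operation on a further machine.

For $j=1,\dots,r$ and $s=0,\dots,M$ let $k=s-20rj$. Pair $j$ has marks at $(rs+j)D+\delta$ for the following values of $\delta$.

| | $k\le-1$ | $k=0$ | $k=1$ | $k\ge2$ |
|---|---|---|---|---|
| $a_j$ | $-1$ | $0$ | $3$ | $4$ |
| $u_j$ | $3k-3$ | $-3$ and $-1$ | $4$ and $6$ | $3k+3$ |

The marks of a rod divide $[0,L+1]$ into closed intervals, its *gaps*. If the rod has processing time $p$, its gap $I=[\alpha,\beta]$ has the *weight*

$$w(I)=p-(\beta-\alpha-1).$$

**Lemma 1**

A solution is an arbitrary choice of one gap $I_v$ for each rod $v$. Its makespan is

$$c(x)=L+\max_F\sum_{v\in F}w(I_v), \tag{4}$$

where $F$ ranges over the sets of rods with pairwise disjoint gaps. Call a rod *critical* if it belongs to some maximizing set. The neighbours of $x$ arise by moving one critical rod to an adjacent gap.

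The first and last gap of a rod are its *end gaps*. Pair $j$ also has the following special gaps, with positions measured from $o_j=(20r^2j+j)D$.

| gap | position | weight |
|---|---|---|
| *home* of $a_j$ | $[0,\lambda+3]$ | $W-3$ |
| *home* of $u_j$ | $[-1,\lambda+4]$ | $W-2$ |
| *porches* of $a_j$ | $[-\lambda-1,0]$ and $[\lambda+3,2\lambda+4]$ | $W-1$ |
| *walls* of $u_j$ | $[-3,-1]$ and $[\lambda+4,\lambda+6]$ | $W+\lambda+1$ |

Homes and porches are called *light*. All gaps that are neither special nor end gaps have weight $W$ and are called *plain*. In the solution $z$ every rod is at home.

The idea is as follows. If all chosen gaps share a point, the rods run in parallel and the makespan is about $W$. A pair can leave such a group with climb $W$. It then travels at no cost, because its two rods are tied and move in turn. When the anchor enters its porch it ceases to be critical, so this move has no inverse. From there the pair reaches its home with a small climb.

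To leave again, the cover must move first. It then runs in series with the anchor, which costs $W+\lambda$. Homes are therefore filled faster than they are emptied, although each filled home adds about $W$ to the makespan. The main work in the appendix is to show that no other arrangement of the rods can interrupt this process.

## 5 Consequences for Temperature Schedules

**Theorem 3**

Consider an annealing process on the instance of Theorem 2, with any generating matrix and any starting solution.

(a) If $T_n\to\vartheta_0>0$ stochastically, then
$$\lim_{n\to\infty}\mathbf P(X_n=z)\ge1-B\exp(-1/\vartheta_0).$$

(b) If $T_n=t_n$ is a fixed non-increasing sequence with limit 0, then $\liminf_n\mathbf P(X_n=z)>0$.

(c) There is a constant $C$, depending on the instance, such that $\mathbf P(X_n=z)\to1$ for every sequence as in (b) with $t_n\ge C/\log n$ for large $n$.

By (a), no feedback rule of the kind studied in [8] avoids the bad limit once $\vartheta_0$ is small. For the uniform generating matrix, $\vartheta_0$ need only be polynomially small in $r$. By (b) and (c), no fixed monotone cooling to zero avoids $z$ either, and slow cooling leads there with probability tending to 1.

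The instance also covers neighbourhoods that rearrange a *block*, that is, a maximal run of operations of one machine on a longest path. Here a block with more than one operation consists of a rod and the one or two marks next to it. Its only feasible rearrangements are the moves of Lemma 1. In particular, Theorems 2 and 3 hold for the swaps at block ends of [10], provided all longest paths are admitted.

## 6 Summary

For job shops with recirculation, the worst case ratio between the low temperature limit of simulated annealing and the optimum has order $m$. Up to a factor of about 2, this is the guarantee that holds for an arbitrary solution. The symmetry assumption under which [8] obtains a nearly optimal limit therefore cannot be dropped for the job shop neighbourhood, even at the price of a constant factor.

The results concern the current solution. They do not restrict the best solution seen during an unlimited run. We leave open the exact constant between $1/2$ and $1$, and whether the ratio is unbounded when each job visits each machine exactly once, as in the test problems of [8].

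## Appendix

### A.1 Proof of Theorem 1

By (ii), $z$ can be reached from every solution, so $\pi_t$ is unique. Put $f(x)=\pi_t(x)\exp(-b(x)/t)$. Fix $x\ne z$ and let $A=\{y:\Phi(y)>\Phi(x)\}$.

Stop the walk in (ii) when it first enters $A$. Stationarity gives $\pi_t(x_{i+1})\ge\pi_t(x_i)q_t(x_i,x_{i+1})$ along the walk. Hence the stationary flow into $A$ is at least $\gamma^H\exp(-\sigma/t)f(x)$.

Every move out of $A$ lowers the score, so by (i) the flow out of $A$ is at most $\sum_{y\in A}f(y)$. The two flows are equal, and therefore

$$f(x)\le|S|\gamma^{-H}\exp(\sigma/t)\max_{y\in A}f(y).$$

At most $R$ applications of this inequality lead to $z$. Since $f(z)\le\exp(-b(z)/t)$, (3) follows. ■

### A.2 Proof of Lemma 1

On each machine the track operations must keep their order. A rod can be inserted into any of its gaps $[\alpha,\beta]$. No cycle arises, since all arcs point to the right if the rod is placed at $\alpha+1/2$.

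A machine arc between two track operations skips another operation and so lies on no longest path. A longest path therefore follows the track, apart from detours through rods. A detour through a rod in $I=[\alpha,\beta]$ omits the $\beta-\alpha-1$ inner cells and gains $w(I)$. If $\alpha=0$ or $\beta=L+1$, the detour begins or ends the path.

Different rods have different marks, so detours can be combined exactly if their gaps are disjoint. This proves (4). The machine arcs on longest paths join the critical rods to the marks that bound their gaps. Reversing such an arc moves the rod to the adjacent gap. ■

### A.3 Proof of Theorem 2

We identify a rod with its present gap. Thus rods have weights, contain points and may meet each other. A *cluster* is a set of rods that meet pairwise. Its rods have a common non-integer point.

A *component* is a connected component of the intersection graph of the rods. The maximum in (4) is the sum of the contributions of the components. A component that is a cluster contributes its largest weight, and its critical rods are its heaviest ones.

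The marks $hD+\delta$ form *slot* $h$ and belong to the pair $j\equiv h\pmod r$. Since $|\delta|\le4M$, different slots are at least $2M$ apart. Every plain or light gap reaches from some slot $h$ to slot $h+r$. We call $Z_j=[o_j-10\lambda,o_j+10\lambda]$ the *zone* of pair $j$.

The following facts are read off from the tables in Section 4.

**(G1)** Gaps are shorter than $2\lambda$. The zones are more than $4r\lambda$ away from each other and from the end gaps. So a component meets at most one zone, and in $Z_j$ the rods outside pair $j$ have only plain gaps. A cluster with a light rod of pair $j$ lies in $Z_j$, and so do all gaps adjacent to its gaps.

**(G2)** A wall contains no mark of another rod. So if another rod meets a wall, it contains the wall in its interior.

**(G3)** The gaps of $a_j$ that meet the home of $u_j$ are its three light gaps. The home of $a_j$ meets no other gap of $u_j$. A porch meets two more, namely one wall and the plain gap next to that wall.

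**(G4)** End gaps have weights in $(W,W+\lambda+1]$. If $J$ is a first gap and the gap $I$ ends no later than $J$, then $I$ is a first gap and $w(I)\ge w(J)$. Indeed, the first marks fill the slots $1,\dots,r$, the cover comes first in each of them, and processing times of rods differ by at most 3.

**(G5)** In $Z_j$, two marks of rods outside pair $j$ keep their order if each is replaced by the next mark of its rod. Indeed, both slot numbers grow by $r$, and the order within the slots of a pair changes only at its home.

These facts also hold with left and right interchanged. We therefore treat only one direction in what follows.

**Lemma 2**

a) (*Sliding*) Let the rod $v$ lie in the gap $I$, and let $I'$ be its next gap to the right. Assume that every rod meeting $v$ contains the right endpoint of $I$ and is at most as heavy as $v$. Then $v$ can move to $I'$ with climb at most $(w(I')-w(I))^+$, and it still meets all rods that it met before.

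b) (*Gathering*) Let $\xi$ be a non-integer point of a zone. Let $K$ be a set of rods such that no other rod meets the convex hull of $K$ and $\xi$. For each rod of $K$ not containing $\xi$, assume that all its gaps from the present one to the one containing $\xi$ are plain, except that the last may be light. Then a walk with climb 0 brings every rod of $K$ into its gap containing $\xi$.

c) (*Splitting*) Let the cluster $K$ contain a light rod of pair $j$ and no rod on a wall, and let no other rod meet $Z_j$. Let $Q\subset K$ be a non-empty set of rods outside pair $j$. Then a walk with climb at most $W$ moves each rod of $Q$ one gap to the right. Afterwards $Q$ is again a cluster.

**Proof of the Lemma:** a) A set $F$ as in (4) contains at most one rod that meets $v$. Replacing that rod by $v$, or adding $v$ if there is none, does not reduce the weight. So $v$ is critical. Every rod that meets $I$ also meets $I'$. Hence a set that is disjoint after the move was disjoint before, which gives the bound.

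b) While some rod of $K$ lies to the left of $\xi$, take the one with the smallest right endpoint. It is plain. All rods that meet it belong to $K$ and so contain its right endpoint. A heavier rod of $K$ would lie on a wall containing $\xi$, and by (G2) does not meet it. So it can slide with climb 0. Then treat the rods to the right of $\xi$ in the same way.

c) By (G5), the new gaps of the rods in $Q$ meet pairwise. So $K$ is at all times a union of two clusters with weights at most $W$, and contributes at most $2W$.

Move the rods of $Q$ in decreasing order of their right endpoints. The first is critical, as it has the maximal weight $W$, and its move has climb at most $W$. Afterwards it is disjoint from each rod of $Q$ that has not yet moved. Such a rod is therefore critical, and the contribution before its move is already $2W$. There is no further climb. ■

**Proof of Theorem 2:**

**1. The makespans.** By (4), $c(z)=L+r(W-2)$. If all rods contain a point midway between two zones, the makespan is $L+W$. Since $\varepsilon W\ge r(L+2)$, (a) follows. For (b) we apply Theorem 1 with $\sigma=9$ and $H=3r^2L$.

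**2. The score.** Call a solution *regular* if each component is a cluster that contains a light rod. By (G1) and (G3), each component then lies in a zone, and each zone holds at most one. Let $K_j$ be the component in $Z_j$, with $K_j=\emptyset$ if there is none. Write $g(v)=j$ for $v\in K_j$. A rod is *alone* if it forms a component. Let $\ell$ be the number of such rods.

Put $\rho_j=0$ unless both $a_j$ and $u_j$ belong to $K_j$. If both do, (G3) leaves three possibilities:

- $\rho_j=1$: $a_j$ is on a porch, and $u_j$ is on the wall there or in the plain gap next to it;
- $\rho_j=2$: $a_j$ is on a porch and $u_j$ is at home;
- $\rho_j=3$: both are at home.

The *active pair* is the pair with the least index $j$ such that $\rho_j=0$. If its anchor belongs to $K_j$, then the anchor is light and $u_j$ is in another zone. In that case let $\kappa\in\{0,1,2\}$ be the number of moves from the gap of $a_j$ to the porch on the side of $u_j$. Otherwise let $\kappa=0$. Put

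$$d=|g(u_j)-g(a_j)|+|g(u_j)-j|+\kappa\ \le\ 2r,$$

with two exceptions: $d=2r+1$ if a rod of the active pair is alone, and $d=0$ if there is no active pair.

The score of a regular solution is

$$\Phi=\Big(\sum_j\rho_j,\ -d,\ -\ell\Big),$$

ordered lexicographically. All other solutions get one common lower score. The unique maximizer is $z$, and the number of values is at most $1+(3r+1)(2r+2)(r+1)\le R:=16r^3$. Finally, let

$$b(x)=\begin{cases}0&\text{if $x$ is regular and an anchor is alone,}\\ \lambda+3&\text{if $x$ is regular and a cover, but no anchor, is alone,}\\ W+\lambda&\text{if }x=z,\\ W-6&\text{otherwise.}\end{cases}$$

**3. Condition (i).** In $z$ only the covers are critical. A cover that moves lands on a wall and is disjoint from its anchor. The makespan grows by

$$(W+\lambda+1)+(W-3)-(W-2)=b(z).$$

If $x$ is not regular or $b(x)=0$, there is nothing to prove. For any other $x\ne z$, let a rod $v\in K_j$ move. It is a heaviest rod of $K_j$.

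If $v$ is alone, it is a cover at home, and the makespan grows by $\lambda+3=b(x)$.

If $K_j$ ceases to be a cluster, then $v$ did not start from a wall, by (G2). The contribution of $K_j$ grows from at most $W$ to at least $2(W-3)$, so by at least $W-6\ge b(x)$.

In the remaining case $K_j$ has at least two rods and stays a cluster. We show that the score does not fall.

- If $v$ was not light, all light rods stay in place. The new solution is regular with the same components, no $\rho_i$ decreases, and $d$ and $\ell$ are unchanged.
- If $v$ was light, all rods of $K_j$ were light, so $K_j=\{a_j,u_j\}$ with $\rho_j\ge2$. For $\rho_j=3$ the move would destroy the cluster. Hence $v=a_j$ leaves a porch, and by (G3) it moves home. Then $\rho_j$ increases.

**4. Condition (ii).** For $x\ne z$ we use the first of the following cases that applies.

**4.1** *The solution is not regular.* We reach a regular solution by sliding rods that are not light. Such moves destroy no intersection and remove no rod from a light gap. We proceed in rounds. A round ends as soon as a new intersection appears or a rod becomes light, so there are at most $\binom{2r}2+2r\le3r^2$ rounds.

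Suppose first that some component $K$ is not a cluster. Let $v\in K$ have the smallest right endpoint $\beta$, and let $v'\in K$ have the largest left endpoint $\alpha$. Then $\beta<\alpha$. By (G1) and (G3), $v$ and $v'$ are not both light. Assume by symmetry that $v$ is at least as heavy as $v'$, so that its weight is at least $W$.

Every rod that meets $v$ contains $\beta$. If such a rod were heavier than $v$, it would lie on a wall or in an end gap. Each possibility is excluded:

- A wall would end before $\beta$, by (G2).
- A first gap is at most as heavy as $v$, by (G4).
- A last gap is at most as heavy as $v'$, by (G4).

So $v$ can slide to the right, and this reduces $\alpha-\beta$. Repeating the step, we finish the round within $L$ moves.

Now suppose that all components are clusters, and let $K$ be one without a light rod. Fix a rod of $K$, and assume that its home lies to its right. Slide the rod of $K$ with the smallest right endpoint to the right, and repeat. The argument above applies, because $K$ contains no last gap while the fixed rod is to the left of its home. The smallest right endpoint grows with each move, so again the round ends within $L$ moves.

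Each slide has climb at most $\lambda+4\le L$. The whole walk has at most $H$ moves and climb at most $3r^2L^2\le W$.

**4.2** *A rod $v$ is alone.* Take an anchor if possible. Let $K_k$ be the nearest other component on one side. Slide $v$ in that direction until it is plain. The climb is at most 3 for an anchor and $\lambda+3$ for a cover. Then gather $K_k\cup\{v\}$ at a common non-integer point of $K_k$.

Only $v$ has moved. The result is regular, with the same values $\rho_i$ and a smaller $\ell$. The value $d$ has not grown, since it was maximal if $v$ belongs to the active pair. So the score has increased.

From now on no rod is alone, and $b(x)+\sigma=W+3$.

**4.3** *Some $\rho_k$ equals 1.* Let $a_k$ be on its left porch. If $u_k$ is plain, gather $K_k$ at $o_k-7/2$ and slide $u_k$ onto the wall, with climb at most $\lambda+1$. By (G2), $u_k$ can slide from the wall to its home with climb 0. Now $\rho_k=2$, and the components are unchanged.

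**4.4** *Some $\rho_k$ equals 2, or the active pair $k$ has $\kappa>0$.* We move $a_k$ from its gap $I$ to an adjacent light gap $I'$. In the first case $I'$ is its home, and in the second $I'$ is chosen to reduce $\kappa$. Let $I'$ lie to the right of $I$, and let their common endpoint $\beta$ lie in slot $h$. If $u_k\in K_k$, we are in the first case. Then $u_k$ contains $\beta-1/2$ and $I'$, and it is lighter than $a_k$.

Gather $K_k$ at $\beta-1/2$. Let $Q$ be the set of its rods outside pair $k$. Their right endpoints now lie in the slots $h+1,\dots,h+r-1$, and hence in the interior of $I'$. If $Q\neq\emptyset$, apply Lemma 2 c). Afterwards all rods of $Q$ meet $I'$ and none meets $I$. So $a_k$ can slide to $I'$, and $K_k$ is a cluster again.

The climb is at most $W+2$. Either $\rho_k$ has grown, or all $\rho_i$ are unchanged and $d$ has fallen.

**4.5** *All $\rho_i$ lie in $\{0,3\}$, and the active pair $j$ has $\kappa=0$.* We choose a set $Q$ of rods and a goal:

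- if $a_j\in K_j$, let $Q=\{u_j\}$, with goal $j$;
- if $a_j\notin K_j$ and $g(a_j)\ne g(u_j)$, let $Q=\{a_j\}$, with goal $g(u_j)$;
- otherwise let $Q=\{a_j,u_j\}$, with goal $j$.

In each case $Q$ lies in a component $K_i$, where $i$ differs from $j$ and from the goal. The set $K_i\setminus Q$ contains no rod of pair $j$. Assume that the goal is larger than $i$. Let $k$ be the least index larger than $i$ that is the goal or has $K_k\ne\emptyset$.

*Departure.* Since $\rho_i\in\{0,3\}$, the rods of pair $i$ in $K_i$ are light and reach between the same two slots. Strictly between these lies a slot $h$ of pair $j$. Gather $K_i$ at a point between the slots $h$ and $h+1$. The rods of $Q$ then end in slot $h+r$, and all other rods of $K_i$ end in earlier slots. Apply Lemma 2 c), with climb at most $W$. Now $Q$ lies entirely to the right of the cluster $K_i\setminus Q$.

*Arrival for $k\ne j$.* Here $K_k\neq\emptyset$. If $i<j<k$, then $Q=\{a_j\}$, and we first slide $a_j$ alone past its light gaps, with climb 3. In all cases only plain gaps remain on the way to $Z_k$. Gather $Q\cup K_k$ at a common non-integer point of $K_k$. The result is regular with the same values $\rho$. No rod of pair $j$ is alone, $\kappa$ is still 0, and $d$ has fallen.

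*Arrival for $k=j$ and $u_j\in Q$.* Either $a_j\in Q$ and $K_j=\emptyset$, or $a_j$ is on its left porch because $\kappa=0$. Gather $Q\cup K_j$ at $o_j-7/2$. The result is regular with $\rho_j=1$.

*Arrival for $k=j$ and $Q=\{a_j\}$.* Here $K_j\ne\emptyset$, so $u_j$ is at home. Gather $Q\cup K_j$ at $o_j-1/2$. The result is regular with $\rho_j=2$.

In the last two cases the other values $\rho$ are unchanged. Thus the score always increases, with climb at most $W+3$.

Each walk in 4.2–4.5 has at most four stages, and no stage crosses a mark twice. So it has at most $4L\le H$ moves.

**5. Conclusion.** For $x\ne z$ we have

$$R\sigma+b(x)-b(z)\le144r^3-\lambda\le-1,$$

since $\lambda=200r^2(r+1)$. Summing (3) over $x\neq z$ gives (b) with $B=|S|(|S|\gamma^{-H})^R$. Here $|S|\le(M+4)^{2r}$. For the uniform generating matrix $\gamma\ge1/(4r)$, so $\log B$ is polynomially bounded. There are $O(rM)=O(r^3)$ marks and $L=O(r^5)$, which gives the stated sizes. ■

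### A.4 Proof of Theorem 3

Let $\mu_n$ be the distribution of $X_n$. The positive entries of $q_t$ are in the same places for all $t>0$. The solution $z$ is reachable from everywhere and $q_t(z,z)>0$. So there is exactly one recurrent class, and it is aperiodic.

**1.** Part (a) is the conclusion of Theorem 1 in [8] combined with our Theorem 2. Since [8] assumes irreducibility, we give the short argument. Put $q=q_{\vartheta_0}$. By continuity and bounded convergence,

$$\|\mu_{n+1}-\mu_nq\|_1\le\eta_n:=\mathbf E\max_x\|q_{T_n}(x,\cdot)-q(x,\cdot)\|_1\longrightarrow0 .$$

Hence $\|\mu_{n+k}-\mu_nq^k\|_1\le\eta_n+\dots+\eta_{n+k-1}$. All rows of $q^k$ tend to $\pi_{\vartheta_0}$. Letting first $n$ and then $k$ go to infinity gives $\mu_n\to\pi_{\vartheta_0}$.

**2.** For (b) we use eventual monotonicity of the stationary probabilities, as in [1]. Let $\nu_t=\pi_t/\pi_t(z)$. The makespans are integers, so $\nu_t(x)$ is a rational function of $\exp(-1/t)$. For $x\ne z$ it is non-negative and tends to 0 with $t$, while $\nu_t(z)=1$. Hence all entries of $\nu_t$ are non-decreasing in $t$ on some interval $(0,t^*]$.

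If $t_n\le t^*$ and $\mu_n\ge a\nu_{t_n}$ entrywise, then $\mu_{n+1}=\mu_nq_{t_n}\ge a\nu_{t_n}\ge a\nu_{t_{n+1}}$. By induction,

$$\mu_k(z)\ge a\qquad\text{for all }k\ge n. \tag{5}$$

For large $n$, $\mu_n$ is positive on the recurrent class, so some $a>0$ can be chosen. This proves (b).

**3.** For (c) let $h=|S|$ and $C=h\max_{x,y}(c(y)-c(x))$. From every solution there is a walk to $z$ with fewer than $h$ moves, and $q_t(z,z)\ge1/2$ for small $t$. So for large $n$ the process passes from any solution at time $n-h$ to $z$ at time $n$ with probability at least

$$(\gamma/2)^h\exp(-C/t_n)\ge(\gamma/2)^h/n .$$

These $h$ steps multiply the total variation distance between any two distributions by at most $1-(\gamma/2)^h/n$. The product of these factors over the multiples $n$ of $h$ is zero.

Now compare the process with one that starts from $\pi_{t_n}$ at a large time $n$. The latter satisfies (5) with $a=\pi_{t_n}(z)$. Hence $\liminf_k\mu_k(z)\ge\pi_{t_n}(z)$, and the right side tends to 1 as $n\to\infty$. ■
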